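\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\rd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}

\title{Manifold Overfitting at the Optimum of the Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The manifold overfitting theorem states that, for data on a low-dimensional manifold, a sequence of densities can have diverging likelihood while converging to the wrong distribution. It does not compare these densities with better models of the same capacity, so it leaves open whether maximum-likelihood would ever select them. We prove that, among normalizing flows with given bi-Lipschitz constants, they can be asymptotically optimal. For every singular data distribution with finite variance in dimension at least two, and every target distribution, there are flows that converge to the target as the constants grow and whose log-likelihood is within $o(1)$ of the global optimum. On a $C^1$ manifold their densities are asymptotically the largest possible at every point. We also compute the optimal likelihood exactly at fixed constants, and show that on the convex hull of the data every maximizing sequence converges to a Gaussian that depends on the data only through its mean. When the data has a full-dimensional component of finite entropy, however small its weight, maximum-likelihood learns that component alone. Our main tool is a Nash--Kuiper construction for diffeomorphisms near a null set.
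\end{abstract}

\section{Introduction}

Likelihood-based generative models fit a density on $\R^D$ to a data distribution $\P^*$. Under the manifold hypothesis, $\P^*$ lives on a submanifold $\M$ of dimension $d<D$ and has no such density. \citet[Theorem 1]{lg22} showed what can go wrong. If $\M$ is analytic and $\P^\dagger$ has a positive continuous density on $\M$, then there are positive densities $p_t$ on $\R^D$ that converge weakly to $\P^\dagger$, diverge at every point of $\M$, and tend to $0$ off its closure. Since $\P^\dagger$ need not be $\P^*$, a diverging likelihood does not certify a good model. They named this phenomenon \emph{manifold overfitting}.

However, maximum-likelihood chooses the best model of a given capacity, and a sequence can diverge while always trailing the best. The distinction matters. We will see a model class that contains such sequences for every $\P^\dagger$, and in which maximum-likelihood is nevertheless consistent. We therefore ask: \emph{can the wrong distribution be learned by models whose likelihood is optimal?}

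We answer this question for normalizing flows, with capacity measured by the Lipschitz constants of the flow and of its inverse. Our main theorem keeps all the conclusions of the manifold overfitting theorem and adds that the $t$-th density can be taken to maximize the likelihood over all $t$-bi-Lipschitz flows, up to an additive $o(1)$. On a manifold, it replaces divergence of $p_t(x)$ by the largest possible growth rate, with the sharp constant. It also allows every $\P^\dagger$, and replaces analyticity of $\M$ by a condition that we show to be necessary.

We then determine what the optimizers do learn. At fixed capacity and with singular data, they converge on the convex hull of the data to the \emph{widest} Gaussian in the class. With growing capacity and partly singular data, they discard the singular part. Finally, we observe that bounding the score of the model restores consistency.

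\section{Related Work and Motivation}

\paragraph{Manifold overfitting} \citet{mattei18} studied unbounded likelihoods in deep latent variable models, and \citet{dai19} showed that variational autoencoders can learn a manifold without the distribution on it. \citet{koehler22} characterized the limits at which the loss of a linear variational autoencoder diverges, and pointed out that such landscape results do not address the rate of divergence. The closest successor of the manifold overfitting theorem is the likelihood instability theorem of \citet{lg24}, by which densities converging weakly to a manifold-supported distribution must become unbounded near the manifold. \citet{li25} show that score errors of order one already permit arbitrary smooth limits on a compact manifold. \citet{chae23} study consistency of likelihood methods for singular distributions after perturbing the data. To our knowledge, no earlier result reaches an arbitrary limit with a vanishing gap to a finite optimal likelihood.

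\paragraph{Bi-Lipschitz flows} Many flows are bi-Lipschitz by design \citep{behrmann19}, and control of both constants has been proposed against numerical instability \citep{behrmann21}. \citet{cornish20}, \citet{verine21} and \citet{iske26} study which distributions such flows can approximate. Our concern is which of them the likelihood selects.

\paragraph{Jacobians on null sets} Our construction combines two known techniques. The first is the corrugation method of \citet{nash54} and \citet{kuiper55}, for which we use the trigonometric profile of \citet{lewicka17}. The second is the width functions of Alberti, Cs\"ornyei and Preiss, which exist for every singular measure by the work of \citet{alberti16} and \citet{dephilippis16}. With width functions, \citet{demasi24,demasi26} prescribe gradients and Jacobian determinants on most of a singular measure, with Lipschitz bounds controlled by the datum; see also \citet{alberti23}. We need a determinant close to $L^D$ from a map with Lipschitz constant $L$. This forces maximal stretching in all $D$ directions, including those tangent to the data, while the bound on the inverse must be kept. Corrugation supplies the tangential stretching.

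\section{Optimal Manifold Overfitting}

We write $\mu_D$ for the Lebesgue measure, $\gamma$ for the standard Gaussian measure on $\R^D$, and $\phi$ for its density. The words \emph{null} and \emph{singular} refer to $\mu_D$. We denote the Euclidean norm by $|\cdot|$, the operator norm by $\|\cdot\|$, and the open ball of radius $r$ about $0$ by $B_r$. Manifolds have no boundary.

\medskip\noindent
\textbf{Definition 1 (Bi-Lipschitz Flows):} A \emph{flow} is a $C^\infty$ diffeomorphism $f$ of $\R^D$, with Jacobian $J_f$. Its distribution $\P_f=(f^{-1})_\#\gamma$ has density $p_f=(\phi\circ f)\,|\det J_f|$. For $0<L<\infty$ and $1/L\le K\le\infty$, let $\F_{K,L}$ be the set of flows with $\|J_f\|\le L$ and $\|J_f^{-1}\|\le K$ everywhere. A flow is \emph{strictly admissible} for $(K,L)$ if both inequalities are strict at every point. We set
\begin{equation}
\ell(f;\P)=\int\log p_f\,\rd\P,\qquad V_{K,L}(\P)=\sup_{f\in\F_{K,L}}\ell(f;\P),\qquad c_L=(2\pi)^{-D/2}L^D .
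\end{equation}

For every $x$ we have $\max_{f\in\F_{K,L}}p_f(x)=c_L$, attained by $f(y)=L(y-x)$. In particular the likelihood is bounded on each class: $V_{K,L}(\P)\le\log c_L$.

\subsection{An Illustrative Example}

Let $D=2$, and let $\P^*$ have a bounded density $p^*$ on the segment $\M=(0,1)\times\{0\}$. The obvious flows to try are the products $f(x)=(F(x_1),Lx_2)$, for which
\[
\ell(f;\P^*)=\log L-\tfrac12\log(2\pi)+\int p^*\log p^*-\KL(p^*\,\|\,p_F).
\]
The likelihood diverges with $L$ for every $F$, which is manifold overfitting. Yet a wrong $F$ always pays $\KL(p^*\|p_F)$, so among product flows maximum-likelihood prefers the truth.

General flows can reach $2\log L$ instead of $\log L$. To do so, a flow maps $\M$ to a finely wrinkled curve of length almost $L$ that stays near the origin, and it stretches an extremely thin strip around $\M$ by a factor of almost $L$ across this curve. On $\M$, both singular values of $J_f$ are then close to $L$ and $\phi\circ f$ is close to its maximum, so $p_f\approx c_L$. The strip carries almost no mass, and the remaining mass can be placed anywhere at no cost in likelihood. The term $\KL(p^*\|p_F)$ has disappeared.

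\subsection{The Optimal Manifold Overfitting Theorem}

\noindent
\textbf{Theorem 1 (Optimal Manifold Overfitting):} Let $D\ge2$, and let $\M\subset\R^D$ be a Borel set contained in a countable union of closed null sets. Let $\P^*$ be a probability measure on $\M$ with finite second moment, and let $\P^\dagger$ be any probability measure on $\R^D$. Then there are flows $f_t\in\F_{t,t}$, $t=1,2,\dots$, whose distributions $\P_t$ and densities $p_t$ satisfy:
\begin{enumerate}[topsep=2pt]
\item $\P_t\to\P^\dagger$ weakly.
\item \begin{enumerate}[topsep=0pt]
\item $p_t(x)\to\infty$ for every $x\in\M$.
\item $p_t(x)\to0$ for every $x\notin\cl(\M)\cup\supp\P^\dagger$.
\end{enumerate}
\item $0\le V_{t,t}(\P^*)-\ell(f_t;\P^*)\le\log c_t-\ell(f_t;\P^*)\to0$.
\item If $\M$ is a $C^1$ embedded submanifold of dimension $d<D$, then
\[
\frac{p_t(x)}{\max_{f\in\F_{t,t}}p_f(x)}\to1\qquad\text{for every }x\in\M .
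\]
The convergence is uniform on compact subsets of $\M$ when $d\le D-2$.
\end{enumerate}
Parts 1 and 2 also hold for $D=1$.

\medskip\noindent
\textbf{Proof sketch:} We first choose densities satisfying parts 1 and 2. A density does not determine its flow, and we use this freedom to send the data close to the mode of $\phi$. Theorem 2 below then raises the Jacobian determinant on the data to almost $t^D$, while barely changing the distribution. See App.~\ref{app:main} for the full proof.

\medskip
Every embedded submanifold of dimension $d<D$ is a countable union of compact null sets, so parts 1 and 2 contain the theorem of \citet{lg22}. Part 3 is the main addition. Maximization up to $o(1)$ is the usual requirement on an estimator in consistency theorems \citep[Chapter 5]{vdv98}, and here it places no restriction on the limit, which need not even lie on $\M$. Part 4 does not involve $\P^*$. For a compact manifold with $d\le D-2$, it gives a single sequence that is asymptotically optimal for every distribution on $\M$, and hence for every training set and every test set. Interleaving the sequences for two different targets gives asymptotically optimal flows that do not converge, which strengthens Corollary 1 of \citet{lg22} in the same way.

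\paragraph{Necessity of the assumptions} Suppose that continuous densities satisfy parts 1 and 2a for a singular $\P^\dagger$. The closed sets $F_T=\bigcap_{t\ge T}\{p_t\ge1\}$ cover $\M$. Weak convergence gives $\mu_D|_{F_T}\le\P^\dagger$, so each $F_T$ is null. The condition on $\M$ is therefore necessary. If $\P^*$ has infinite second moment, then $\ell(\cdot\,;\P^*)\equiv-\infty$ on $\F_{t,t}$. Finally, part 3 fails for $D=1$. If $\P^*$ is uniform on $\{-1,0,1\}$, it forces $f_t(\pm1)\to0$, and monotonicity gives $\P_t([-1,1])\to0$, which excludes $\P^\dagger=\delta_0$.

\paragraph{Arbitrarily accurate optimization} One might hope that a small enough optimization error rules out wrong limits. If only the forward Lipschitz constant is bounded, no accuracy is enough.

\medskip\noindent
\textbf{Corollary 1:} Let $\M$ be a compact $C^1$ embedded submanifold of dimension $d\le D-2$, let $\P^\dagger$ be any probability measure on $\R^D$, and let $(\eps_t)$ be any positive sequence. Then there are flows $f_t\in\F_{\infty,t}$ that satisfy parts 1 and 2 of Theorem 1 and
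\[
p_t(x)\ge e^{-\eps_t}\max_{f\in\F_{\infty,t}}p_f(x)\qquad\text{for all }x\in\M\text{ and all }t\ge1 .
\]
\textbf{Proof:} See App.~\ref{app:main}.

\subsection{The Stretching Theorem}

Our geometric tool applies to sets on which a function can be steep while being uniformly small.

\medskip\noindent
\textbf{Definition 2 (Thin Sets):} A compact set $E\subset\R^D$ is \emph{thin} if there are smooth functions $w_k:\R^D\to\R$, with uniformly bounded gradients, such that $w_k\to0$ uniformly on $\R^D$ and $\nabla w_k$ converges uniformly on $E$ to a nowhere vanishing vector field.

\medskip
Compact subsets of $C^1$ submanifolds of dimension $d<D$ are finite unions of thin sets, and a singular probability measure gives mass arbitrarily close to $1$ to a thin set (App.~\ref{app:thin}).

\medskip\noindent
\textbf{Theorem 2 (Stretching):} Let $D\ge1$ and let $f$ be strictly admissible for $(K,L)$. Let $E$ be a finite union of thin sets, $W\supset E$ an open set, and $\eps>0$. Then there is a strictly admissible flow $g$, equal to $f$ outside a compact subset of $W$, such that:
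\begin{enumerate}[topsep=2pt]
\item $p_g\ge e^{-\eps}p_f$ on $\R^D$. In particular, $\P_g$ and $\P_f$ are within $\eps$ in total variation.
\item $p_g\ge c_L\exp(-\tfrac12|f|^2-\eps)$ on $E$.
\end{enumerate}
If moreover $f$ is bi-Lipschitz, and $\P$ is a singular probability measure with finite second moment and $\P(W)=1$, then $g$ can be chosen so that also:
\begin{enumerate}[topsep=2pt,start=3]
\item $\ell(g;\P)\ge\log c_L-\tfrac12\int|f|^2\,\rd\P-2\eps$.
\end{enumerate}
\textbf{Proof:} See App.~\ref{app:stretch}.

\medskip
Thus, on singular data, the log-determinant term of the likelihood can be brought to its maximum by an arbitrarily small change in the model distribution. Only the term $-\frac12\int|f|^2\rd\P$ is left to guide the fit, and it rewards contraction.

\section{What Maximum-Likelihood Learns}

\subsection{The Gaussian Collapse Theorem}

When both Lipschitz constants are fixed and finite, we can find the optimal value exactly.

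\medskip\noindent
\textbf{Theorem 3 (Gaussian Collapse):} Let $D\ge1$ and $1/L<K<\infty$. Let $\P^*$ have mean $\bar x$ and finite total variance $\sigma^2=\int|x-\bar x|^2\rd\P^*$, and let $\mathcal C$ be the closed convex hull of its support. Then:
\begin{enumerate}[topsep=2pt]
\item We have
\begin{equation}\label{eq:value}
V_{K,L}(\P^*)\le D\log L-\frac D2\log(2\pi)-\frac{\sigma^2}{2K^2},
\end{equation}
with equality if and only if $\P^*$ is singular.
\item Let $\P^*$ be singular, let $\P_n^*\to\P^*$ in $2$-Wasserstein distance, and let $f_n\in\F_{K,L}$ satisfy $V_{K,L}(\P^*_n)-\ell(f_n;\P^*_n)\to0$. Then
\[
\int_{\mathcal C}\big|p_{f_n}(x)-\N(x;\bar x,K^2I_D)\big|\,\rd x\to0 .
\]
\end{enumerate}
\textbf{Proof:} See App.~\ref{app:collapse}.

\paragraph{The manifold is not learned either} The optimal value does not depend on the dimension or shape of the support. For bounded data, the mass that the optimizers give to $\mathcal C$ is asymptotically at most $(2\pi K^2)^{-D/2}\mu_D(\mathcal C)$, which tends to $0$ as capacity grows. So if $\P^*$ charges the interior of $\mathcal C$, as for a spiral or a torus of revolution, sufficiently accurate maximum-likelihood is necessarily inconsistent. Part 2 says nothing when the data lies in a hyperplane, since $\mathcal C$ is then null.

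\paragraph{Finite samples and added noise} Besides $\P_n^*=\P^*$, part 2 applies almost surely to the empirical measures of an i.i.d.\ sample. It also applies to $\P^*$ convolved with Gaussian noise of vanishing variance. The collapse thus occurs for data with a smooth positive density too, and is not an artefact of evaluating densities on a null set.

\subsection{The Singular Erasure Theorem}

Data may consist of a low-dimensional part together with full-dimensional outliers. In that case the limit is unique.

\medskip\noindent
\textbf{Theorem 4 (Singular Erasure):} Let $D\ge2$ and $\theta\in(0,1]$, and let $\P^*=\theta\P_a+(1-\theta)\P_s$ have finite second moment. Assume that the probability measure $\P_s$ is singular, and that $\P_a\ll\mu_D$ has finite differential entropy $\mathbb H$. Then:
\begin{enumerate}[topsep=2pt]
\item $V_{t,t}(\P^*)=(1-\theta)\log c_t-\theta\,\mathbb H+o(1)$.
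\item Every sequence $f_t\in\F_{t,t}$ with $V_{t,t}(\P^*)-\ell(f_t;\P^*)\to0$ satisfies $\KL(\P_a\|\P_{f_t})\to0$.
\end{enumerate}
\textbf{Proof:} See App.~\ref{app:erasure}.

\medskip
Under these moment and entropy conditions, Theorems 1 and 4 describe both sides of a sharp transition. With no outliers, every distribution is a limit of asymptotically optimal flows. With any positive fraction of outliers, the only limit is the distribution of the outliers.

\section{Restoring Consistency}

Part 3 of Theorem 1 cannot hold for every model class. Let $\mathcal E_L$ be the set of positive densities $p$ on $\R^D$ for which $\log p$ is $L$-Lipschitz, that is, the energy-based models with score bounded by $L$. The classes $\mathcal E_t$ contain sequences satisfying parts 1 and 2 of Theorem 1: in \eqref{eq:qn} below, replace $\phi$ by the density proportional to $e^{-|x|}$ and let $n$ grow slowly with $t$. Nevertheless, their near-maximizers are consistent. This is a form of the known duality between constrained likelihood and approximate moment matching \citep{dudik07}, and we include a direct proof.

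\medskip\noindent
\textbf{Proposition 1:} Let $m_1=\int|x|\,\rd\P^*<\infty$ and $L>1$. If $p\in\mathcal E_L$ maximizes $\int\log p\,\rd\P^*$ over $\mathcal E_L$ up to $\eps$, then every $1$-Lipschitz $\psi$ with $|\psi|\le1$ satisfies
\[
\Big|\int\psi\,\rd\P^*-\int\psi p\,\rd\mu_D\Big|\le\sqrt{2\eps}+\kappa,\qquad\text{where }\kappa=\frac{D\log L+m_1}{L-1}.
\]
\textbf{Proof:} Let $U(L)$ be the optimal value and $Z=\int e^{-|x|}\rd x$. Each $q\in\mathcal E_L$ satisfies $1\ge q(x)ZL^{-D}$, so $U(L)\le D\log L-\log Z$. Also $U(1)\ge-m_1-\log Z$. Taking normalized geometric means of densities and using H\"older's inequality shows that $U$ is concave. Hence $U(L+s)-U(L)\le s\kappa$ for $s>0$. The density proportional to $pe^{s\psi}$ lies in $\mathcal E_{L+s}$, and $\log\int pe^{s\psi}\le s\int\psi p+s^2/2$ by Hoeffding's lemma. Therefore $s(\int\psi\,\rd\P^*-\int\psi p)\le\eps+s^2/2+s\kappa$. Divide by $s$, optimize over $s$, and repeat with $-\psi$. \qed

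\section{Conclusions, Scope, and Limitations}

We have shown that manifold overfitting persists at the optimum of a bounded likelihood. For bi-Lipschitz flows on low-dimensional data, asymptotic optimality is compatible with every limit, and optimization at fixed capacity produces a wide Gaussian on the convex hull of the data. Lipschitz control of a flow therefore does not make maximum-likelihood consistent, whereas Lipschitz control of an energy function does.

Our results concern the full class of bi-Lipschitz flows and are stated for maximizing sequences, since the suprema need not be attained. The flows we construct oscillate on fine scales. We do not bound the size of a network that represents them, and we make no claim that gradient-based training finds them. Quantifying the effect of a bound on second derivatives is a natural next step.

\begin{thebibliography}{99}\small
\bibitem[Alberti et al.(2023)]{alberti23} G.~Alberti, D.~Bate, and A.~Marchese. On the closability of differential operators. arXiv:2311.08058, 2023.
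\bibitem[Alberti and Marchese(2016)]{alberti16} G.~Alberti and A.~Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom.\ Funct.\ Anal.}, 26:1--66, 2016.
\bibitem[Behrmann et al.(2019)]{behrmann19} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud, and J.-H. Jacobsen. Invertible residual networks. \emph{ICML}, 2019.
\bibitem[Behrmann et al.(2021)]{behrmann21} J.~Behrmann, P.~Vicol, K.-C. Wang, R.~Grosse, and J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. \emph{AISTATS}, 2021.
\bibitem[Bredon(1993)]{bredon93} G.~E. Bredon. \emph{Topology and Geometry}. Springer, 1993.
\bibitem[Chae et al.(2023)]{chae23} M.~Chae, D.~Kim, Y.~Kim, and L.~Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. \emph{JMLR}, 24, 2023.
\bibitem[Cornish et al.(2020)]{cornish20} R.~Cornish, A.~Caterini, G.~Deligiannidis, and A.~Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. \emph{ICML}, 2020.
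\bibitem[Dai and Wipf(2019)]{dai19} B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.
\bibitem[De Masi and Marchese(2024)]{demasi24} L.~De Masi and A.~Marchese. A refined Lusin type theorem for gradients. arXiv:2411.15012, 2024.
\bibitem[De Masi and Marchese(2026)]{demasi26} L.~De Masi and A.~Marchese. Lipschitz solvability of prescribed Jacobian and divergence for singular measures. arXiv:2603.28912, 2026.
\bibitem[De Philippis and Rindler(2016)]{dephilippis16} G.~De Philippis and F.~Rindler. On the structure of $\mathcal A$-free measures and applications. \emph{Ann.\ of Math.}, 184:1017--1039, 2016.
\bibitem[Dud\'ik et al.(2007)]{dudik07} M.~Dud\'ik, S.~J. Phillips, and R.~E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{JMLR}, 8, 2007.
\bibitem[Iske and Sch\"onlieb(2026)]{iske26} M.~Iske and C.-B. Sch\"onlieb. Expressivity of bi-Lipschitz normalizing flows: A score-based diffusion perspective. arXiv:2605.06172, 2026.
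\bibitem[Koehler et al.(2022)]{koehler22} F.~Koehler, V.~Mehta, C.~Zhou, and A.~Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. \emph{ICLR}, 2022.
\bibitem[Kuiper(1955)]{kuiper55} N.~H. Kuiper. On $C^1$-isometric imbeddings I, II. \emph{Indag.\ Math.}, 17, 1955.
\bibitem[Lewicka and Pakzad(2017)]{lewicka17} M.~Lewicka and M.~R. Pakzad. Convex integration for the Monge--Amp\`ere equation in two dimensions. \emph{Anal.\ PDE}, 10, 2017.
\bibitem[Li et al.(2025)]{li25} X.~Li, Z.~Shen, Y.-P. Hsieh, and N.~He. When scores learn geometry: Rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
\bibitem[Loaiza-Ganem et al.(2022)]{lg22} G.~Loaiza-Ganem, B.~L. Ross, J.~C. Cresswell, and A.~L. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. \emph{TMLR}, 2022.
\bibitem[Loaiza-Ganem et al.(2024)]{lg24} G.~Loaiza-Ganem, B.~L. Ross, R.~Hosseinzadeh, A.~L. Caterini, and J.~C. Cresswell. Deep generative models through the lens of the manifold hypothesis: A survey and new connections. \emph{TMLR}, 2024.
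\bibitem[Mattei and Frellsen(2018)]{mattei18} P.-A. Mattei and J.~Frellsen. Leveraging the exact likelihood of deep latent variable models. \emph{NeurIPS}, 2018.
\bibitem[Moser(1965)]{moser65} J.~Moser. On the volume elements on a manifold. \emph{Trans.\ Amer.\ Math.\ Soc.}, 120:286--294, 1965.
\bibitem[Nash(1954)]{nash54} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann.\ of Math.}, 60:383--396, 1954.
\bibitem[van der Vaart(1998)]{vdv98} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Verine et al.(2021)]{verine21} A.~Verine, B.~Negrevergne, F.~Rossi, and Y.~Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Thin Sets}\label{app:thin}

\citet{alberti16} associate to a finite Borel measure $\P$ on $\R^D$ a Borel field of linear subspaces $T(x)\subseteq\R^D$, its decomposability bundle. We use two published facts about it.
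\begin{enumerate}[label=(F\arabic*),topsep=2pt]
\item If $\P$ is singular, then $T(x)\ne\R^D$ for $\P$-almost every $x$. Indeed, every Lipschitz function is differentiable along $T(x)$ at $\P$-almost every $x$ \citep[Theorem 1.1]{alberti16}, and a measure for which every Lipschitz function is almost everywhere differentiable is absolutely continuous \citep[Theorem 1.14]{dephilippis16}. Apply this to the restriction of $\P$ to $\{T=\R^D\}$.
\item Let $e$ be a unit vector and $\alpha\in(0,\pi/2)$. Let $F$ be a Borel set such that, for $\P$-almost every $x\in F$, $T(x)$ meets the cone $\{v:v\cdot e\ge|v|\cos\alpha\}$ only at $0$. Then there are compact sets $E\subset F$, with $\P(F\setminus E)$ arbitrarily small, with the following property. For every $\eta>0$ there is a smooth $w:\R^D\to[0,\eta]$ with $|\nabla w|\le1+\cot\alpha$ on $\R^D$ and $|\nabla w-e|\le\cot\alpha$ on $E$ \citep[Lemmas 7.5 and 4.12]{alberti16}.
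\end{enumerate}
Compact subsets of thin sets are clearly thin. Part 2 of the next lemma is proved along the lines of \citet{demasi24}.

\medskip\noindent
\textbf{Lemma 1:}
\begin{enumerate}[topsep=2pt]
\item A compact subset of a $C^1$ embedded submanifold of dimension $d<D$ is a finite union of thin sets.
\item For every singular probability measure $\P$ and every $\delta>0$, there is a thin set $E$ with $\P(E)>1-\delta$.
\end{enumerate}
\textbf{Proof:} For part 1, local defining functions split the set into finitely many compact pieces $E$, each with a function $u\in C_c^1(\R^D)$ such that $u=0$ and $\nabla u\ne0$ on $E$. The function $k^{-1}\sin(ku)$ has gradient bounded by $|\nabla u|$ and equal to $\nabla u$ on $E$. Let $w_k$ be a smooth function within $1/k$ of it in the $C^1$ norm.

For part 2, use (F1) to choose a Borel unit vector field $e$ with $e(x)\perp T(x)$ almost everywhere. For $k\ge2$, partition $\R^D$ into finitely many Borel sets $F_{k,i}$ on which $|e(x)-e_{k,i}|<1/k$, for fixed unit vectors $e_{k,i}$. For almost every $x\in F_{k,i}$, all nonzero $v\in T(x)$ satisfy $v\cdot e_{k,i}<|v|/k$. So (F2) applies with $\cos\alpha=1/k$, for which $\cot\alpha\le2/k$. It gives disjoint compact sets $E_{k,i}\subset F_{k,i}$ whose union $E_k$ has $\P(E_k)>1-2^{-k}\delta$.

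Choose smooth cutoffs with disjoint compact supports, equal to $1$ near the respective $E_{k,i}$. Multiply each by the corresponding function from (F2), and let $w_k$ be the sum. If $\eta$ is small enough, then $|w_k|\le1/k$ and $|\nabla w_k|\le3$ on $\R^D$, and $|\nabla w_k-e|\le3/k$ on $E_k$. Hence $E=\bigcap_{k\ge2}E_k$ is thin and $\P(E)>1-\delta$. \qed

\subsection{Stretching Theorem}\label{app:stretch}

We increase the matrix $J_f^\top J_f$ on $E$ by many small rank-one increments. The next lemma adds one of them.

\medskip\noindent
\textbf{Lemma 2:} Let $E$ be thin and let $\mathcal A$ be a compact set of invertible matrices. There are $C,s_0>0$, depending only on $E$ and $\mathcal A$, with the following property. Let $f:\R^D\to\R^D$ be smooth with $J_f(E)\subset\mathcal A$. Let $0<s\le s_0$, let $a:E\to[0,s]$ be continuous, let $\xi$ be a unit vector, let $W\supset E$ be open, and let $\eta>0$. Then there is a map $g$ with $g-f\in C_c^\infty(W;\R^D)$ such that
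\[
|g-f|\le\eta\ \text{ and }\ \|J_g-J_f\|\le Cs\ \text{ on }\R^D,\qquad
\big\|J_g^\top J_g-J_f^\top J_f-a^2\xi\xi^\top\big\|\le Cs^4\ \text{ on }E .
\]
\textbf{Proof:} All implied constants depend only on $E$ and $\mathcal A$, and $s_0\le1$. Let $w_k$ be as in Definition 2. On $E$ define the continuous fields
\[
\omega=\lim_k\nabla w_k,\qquad e=\frac{\omega}{|\omega|},\qquad A=J_f,\qquad \nu=\frac{A^{-\top}e}{|A^{-\top}e|},\qquad \zeta=(I_D-\nu\nu^\top)A^{-\top}\xi .
\]
Then $\zeta\perp\nu$, and every $v\perp e$ satisfies $Av\cdot\nu=0$ and $Av\cdot\zeta=v\cdot\xi$. For a continuous vector field $y=O(s)$ on $E$, we denote by $\tilde y$ a field in $C_c^\infty(W;\R^D)$ with $|\tilde y-y|\le s^4$ on $E$ and $\tilde y=O(s)$ on $\R^D$. It exists by extension, cutoff and mollification.

We first obtain the right lengths on $e^\perp$. Put $y_1=\sqrt2\,a\nu$ and $y_2=-\frac12a^2\zeta$, and let
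\[
f_1(x)=f(x)+\frac{\sin(\lambda\,\xi\cdot x)}{\lambda}\,\tilde y_1(x)+\frac{\sin(2\lambda\,\xi\cdot x)}{2\lambda}\,\tilde y_2(x).
\]
Fix $\lambda$ so large that $|f_1-f|\le\eta/2$ and $J_{f_1}-J_f=O(s)$ on $\R^D$, and that $J_{f_1}=A_1+O(s^4)$ on $E$, where
\[
A_1=A+(\alpha\zeta+\beta\nu)\xi^\top,\qquad \alpha=-\tfrac12a^2\cos(2\lambda\,\xi\cdot x),\qquad \beta=\sqrt2\,a\cos(\lambda\,\xi\cdot x).
\]
Since $2\alpha+\beta^2=a^2$, every $v\perp e$ satisfies
\begin{equation}\label{eq:tangent}
|A_1v|^2=|Av|^2+\big(2\alpha+\beta^2+\alpha^2|\zeta|^2\big)(v\cdot\xi)^2=v^\top Q_1v,
\qquad Q_1=A^\top A+\big(a^2+\alpha^2|\zeta|^2\big)\xi\xi^\top .
\end{equation}

We now correct the remaining direction. For an invertible $B$, a positive definite $Q$ and a unit vector $e$, let
\[
z=\frac{Q^{-1}e}{e^\top Q^{-1}e},\qquad b(B,Q,e)=(z^\top Qz)^{1/2}\frac{B^{-\top}e}{|B^{-\top}e|}-Bz .
\]
The vector $z$ is $Q$-orthogonal to $e^\perp$, and $z\cdot e=1$. The matrix $B'=B+b(B,Q,e)e^\top$ agrees with $B$ on $e^\perp$. It sends $z$ to a vector orthogonal to $B(e^\perp)$, of squared length $z^\top Qz$. Therefore $B'^\top B'=Q$ whenever $|Bv|^2=v^\top Qv$ for all $v\perp e$.

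The function $b$ is smooth. It vanishes at $(A,A^\top A,e)$, where both of its terms equal $A^{-\top}e/|A^{-\top}e|^2$. By compactness, $b_1=b(A_1,Q_1,e)$ is thus well defined, continuous and $O(s)$ on $E$ if $s_0$ is small. By \eqref{eq:tangent},
\[
(A_1+b_1e^\top)^\top(A_1+b_1e^\top)=Q_1=A^\top A+a^2\xi\xi^\top+O(s^4).
\]
Put $y_3=b_1/|\omega|$ and $g=f_1+w_k\tilde y_3$, so that $J_g=J_{f_1}+\tilde y_3\nabla w_k^\top+w_kJ_{\tilde y_3}$. For large $k$ we have $|g-f_1|\le\eta/2$ and $J_g-J_f=O(s)$ on $\R^D$, and $J_g=A_1+b_1e^\top+O(s^4)$ on $E$. The lemma follows. \qed

\medskip\noindent
\textbf{Proof of Theorem 2:} We begin with parts 1 and 2, for which we may assume that $W$ is bounded. Since $\log\phi$ is uniformly continuous on bounded sets, it is enough to find, for every $\eps>0$, a strictly admissible $g$ with $g-f\in C_c^\infty(W;\R^D)$ and
\begin{equation}\label{eq:goal}
|g-f|\le\eps\ \text{ and }\ |\det J_g|\ge e^{-\eps}|\det J_f|\ \text{ on }\R^D,\qquad |\det J_g|\ge e^{-\eps}L^D\ \text{ on }E .
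\end{equation}
If $E$ is a union of $r$ thin sets, we can apply \eqref{eq:goal} to each in turn with $\eps/r$ in place of $\eps$. So we assume that $E$ is thin.

Let $Q_0=J_f^\top J_f$. Choose $l<l'<L$ with $l>\max_{\cl(W)}\|J_f\|$ and $l^D>e^{-\eps}L^D$. The field $S=\frac12(l^2+l'^2)I_D-Q_0$ is positive definite on $\cl(W)$. Approximate it uniformly by a finite sum $\sum_k\chi_k(\cdot)S(x_k)$, using a partition of unity, and diagonalize each $S(x_k)$. This gives unit vectors $\xi_1,\dots,\xi_m$ and continuous functions $a_1,\dots,a_m\ge0$ with
\[
l^2I_D\preceq Q_0+\sum_{i=1}^ma_i^2\xi_i\xi_i^\top\preceq l'^2I_D\qquad\text{on }\cl(W).
\]

Call an invertible matrix $A$ \emph{safe at} $x$ if $\|A\|<L$, $\|A^{-1}\|<K$ and $|\det A|>e^{-\eps}|\det J_f(x)|$. These are open conditions on $(x,A^\top A)$, and they hold on the compact set
\[
\Gamma=\{(x,Q):x\in\cl(W),\ Q_0(x)\preceq Q\preceq l'^2I_D\}.
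\]
Hence there are $\rho>0$ and a compact set $\mathcal A$ of invertible matrices such that
\begin{equation}\label{eq:safe}
(x,Q)\in\Gamma\ \text{ and }\ \|A^\top A-Q\|\le3\rho\quad\Longrightarrow\quad A\in\mathcal A\ \text{ and $A$ is safe at }x .
\end{equation}
Decreasing $\rho$, we also ensure that $|\det A|\ge e^{-\eps}L^D$ if in addition $Q\succeq l^2I_D$.

Let $C$ and $s_0$ be given by Lemma 2 for $E$ and $\mathcal A$. For an integer $N$, put $n=mN$ and $s=N^{-1/2}\max_i\|a_i\|_\infty$. Since $ns^4=O(1/N)$, we can fix $N$ so that
\[
s\le s_0,\qquad nCs^4\le\rho,\qquad 2LCs+C^2s^2\le\rho .
\]
Extend $(a_j,\xi_j)$ periodically in $j$, and set $Q_j=Q_{j-1}+N^{-1}a_j^2\xi_j\xi_j^\top$ for $1\le j\le n$. Then $(x,Q_j(x))\in\Gamma$ for $x\in\cl(W)$, and $Q_n\succeq l^2I_D$.

We construct maps $f_0=f,f_1,\dots,f_n$ such that $f_j-f\in C_c^\infty(W;\R^D)$, $|f_j-f|\le j\eps/n$, the matrix $J_{f_j}(x)$ is safe at every $x$, and
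\[
\|J_{f_j}^\top J_{f_j}-Q_j\|\le jCs^4\qquad\text{on }E .
\]
Given $f_{j-1}$, the open set $W_j=\{x\in W:\|J_{f_{j-1}}^\top J_{f_{j-1}}-Q_{j-1}\|<2\rho\}$ contains $E$, and $J_{f_{j-1}}(E)\subset\mathcal A$ by \eqref{eq:safe}. Let $f_j$ be obtained from $f_{j-1}$ by Lemma 2, with $a=N^{-1/2}a_j$, $\xi=\xi_j$, the open set $W_j$, and $\eta=\eps/n$. Only safety needs checking. On $W_j$ we have
\[
\|J_{f_j}^\top J_{f_j}-Q_{j-1}\|\le2\rho+2LCs+C^2s^2\le3\rho,
\]
so \eqref{eq:safe} applies. Outside $W_j$ the Jacobian has not changed.

The map $g=f_n$ is a local diffeomorphism that equals $f$ outside a compact set. It is therefore proper, and so it is a diffeomorphism of $\R^D$ by Hadamard's theorem. Safety gives strict admissibility and the first determinant bound in \eqref{eq:goal}. The second holds because $\|J_g^\top J_g-Q_n\|\le\rho$ on $E$. This proves parts 1 and 2.

For part 3, the function $\Delta=\log(c_L/p_f)\ge0$ has at most quadratic growth because $f$ is bi-Lipschitz, so it is $\P$-integrable. By Lemma 1 and inner regularity, there is a thin $E'\subset W$ with $\int_{\R^D\setminus E'}\Delta\,\rd\P\le\eps$. Apply parts 1 and 2 to $E\cup E'$. Then $\log(c_L/p_g)$ is at most $\frac12|f|^2+\eps$ on $E'$ and at most $\Delta+\eps$ elsewhere. Integrating gives the claim. \qed

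\subsection{Moving the Data to the Mode}

In this subsection $D\ge2$. Call a compact set \emph{non-separating} if it is null and its complement is connected. Every compact subset of a non-separating set is non-separating, because its complement contains a dense connected set.

\medskip\noindent
\textbf{Lemma 3:}
\begin{enumerate}[topsep=2pt]
\item Every singular probability measure $\P$ gives full mass to an increasing union of non-separating sets.
\item Every $C^1$ embedded submanifold $\M$ of dimension $d<D$ is an increasing union of non-separating sets. If $d\le D-2$, all its compact subsets are non-separating.
\end{enumerate}
\textbf{Proof:} For part 1, choose for each coordinate $i$ a countable dense set of values $a$ with $\P(x_i=a)=0$. The union $Z$ of all these hyperplanes is dense and connected, and $\P(Z)=0$. If $F$ is a null Borel set with $\P(F)=1$, then every compact subset of $F\setminus Z$ is non-separating. Inner regularity finishes the proof.

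For part 2, we use Poincar\'e--Alexander--Lefschetz duality with $\mathbb Z_2$ coefficients: a compact subset $E$ of an $n$-manifold $X$ satisfies $\check H^k(E)\cong H_{n-k}(X,X\setminus E)$ \citep[Section VI.8]{bredon93}. Applying this in $\R^D$ and in $\M$ gives
\[
\tilde H_0(\R^D\setminus E)\cong H_1(\R^D,\R^D\setminus E)\cong\check H^{D-1}(E)\cong H_{d-D+1}(\M,\M\setminus E).
\]
The last group vanishes if $d\le D-2$. If $d=D-1$, it vanishes whenever $E$ contains no component of $\M$. In that case, pick one point $x_i$ in each of the at most countably many components, and exhaust the open subset $\M\setminus\{x_1,x_2,\dots\}$ of $\M$ by increasing compact sets $C_n$. The compact sets $C_n\cup\{x_i:i\le n\}$ increase to $\M$. They contain no component, since $d\ge1$ and each of them misses a punctured neighbourhood of every $x_i$. \qed

\medskip
We use the theorem of \citet{moser65} in the following form. Let $\Omega\subseteq\R^D$ be open and connected, and let $q_0,q_1$ be smooth positive probability densities on $\R^D$ with $q_0-q_1\in C_c^\infty(\Omega)$. Then some diffeomorphism, equal to the identity outside a compact subset of $\Omega$, pushes $q_0$ forward to $q_1$. It is the time-one map of the field $v/((1-\tau)q_0+\tau q_1)$, $\tau\in[0,1]$, where $v\in C_c^\infty(\Omega;\R^D)$ solves $\operatorname{div}v=q_0-q_1$. This statement also holds for $D=1$.

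\medskip\noindent
\textbf{Lemma 4:} Let $q$ be a smooth positive probability density with $q-\phi\in C_c^\infty(\R^D)$. Let $\P$ be a probability measure with finite second moment, and let $E_1\subset E_2\subset\cdots$ be non-separating sets with $\P(\bigcup_kE_k)=1$. For every $n$ and $\delta>0$ there is a flow $h$, equal to the identity outside a compact set, such that
\[
p_h=q,\qquad |h|\le\delta\ \text{ on }E_n,\qquad \int|h|^2\,\rd\P\le3\delta^2 .
\]
\textbf{Proof:} Choose $R>\delta$ such that $B_R$ contains $E_n$ and $\supp(q-\phi)$, and $\int_{|x|\ge R}|x|^2\rd\P\le\delta^2$. Then choose $k$ and $r<R$ such that $E=E_k\cap\cl(B_r)$ contains $E_n$ and $\P(B_R\setminus E)\le\delta^2/R^2$. The set $B_R\setminus E$ is connected, since a radial homeomorphism fixing $\cl(B_r)$ maps it onto $\R^D\setminus E$. Fix $r'\in(r,R)$ and a radial flow $S$, equal to the identity outside a compact subset of $B_R$, with $S(B_{r'})\subset B_\delta$.

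Fix a probability density $\psi\in C_c^\infty(B_{r'}\setminus E)$. Let $\chi\in C_c^\infty(B_{r'};[0,1])$ equal $1$ near $E$ and vanish on $\supp\psi$, and put
\[
q'=\chi q+(1-\chi)p_S+\psi\int\chi\,(p_S-q)\,\rd\mu_D .
\]
Since $E$ is null, we can choose $\chi$ to make the last integral as small as we like. Then $q'$ is a smooth positive probability density, with $q'-q\in C_c^\infty(B_R\setminus E)$ and $q'-p_S\in C_c^\infty(B_{r'})$.

Moser's theorem gives a diffeomorphism $h_1$ supported in $B_R\setminus E$ that pushes $q$ to $q'$, and a diffeomorphism $h_2$ supported in $B_{r'}$ that pushes $q'$ to $p_S$. The flow $h=S\circ h_2\circ h_1$ pushes $q$ to $\phi$, so $p_h=q$. It maps $E$ into $S(B_{r'})\subset B_\delta$, preserves $B_R$, and is the identity outside $B_R$. Each of the sets $E$, $B_R\setminus E$ and $\R^D\setminus B_R$ therefore contributes at most $\delta^2$ to $\int|h|^2\rd\P$. \qed

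\subsection{Optimal Manifold Overfitting Theorem}\label{app:main}

\textbf{Proof of Theorem 1:} Choose increasing nonempty compact null sets $M_n\subset\cl(\M)$ whose union contains $\M$. If $\M$ is a manifold and $D\ge2$, take them from part 2 of Lemma 3. If in addition $d\le D-2$, arrange that every compact subset of $\M$ lies in some $M_n$.

We first choose the densities. Let $\chi_n\in C_c^\infty(\R^D)$ satisfy $0\le\chi_n<1$ and $\chi_n\to1$ pointwise, so that $z_n=\int\chi_n\phi\,\rd\mu_D\to1$. By truncating and mollifying $\P^\dagger$, choose probability densities $r_n\in C_c^\infty(\R^D)$ that converge weakly to $\P^\dagger$ and are supported within distance $1/n$ of $\supp\P^\dagger$. Since $M_n$ is compact and null, there is a probability density $b_n\in C_c^\infty(\R^D)$, supported within distance $1/n$ of $M_n$, with $b_n\ge n^2$ on $M_n$. Set
\begin{equation}\label{eq:qn}
q_n=(1-\chi_n)\phi+z_n\Big(\big(1-\tfrac1n\big)r_n+\tfrac1nb_n\Big).
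\end{equation}
These are smooth positive probability densities with $q_n-\phi\in C_c^\infty(\R^D)$. They converge weakly to $\P^\dagger$, satisfy $q_n\ge nz_n$ on $M_n$, and tend to $0$ at every point outside $\cl(\M)\cup\supp\P^\dagger$.

Next we choose flows with these densities. The measure $\P^*$ is singular, so Lemmas 3 and 4 give flows $h_n$, equal to the identity outside a compact set, with
\[
p_{h_n}=q_n,\qquad\int|h_n|^2\,\rd\P^*\le3/n^2 .
\]
In the manifold case we use $E_k=M_k$ in Lemma 4, so that also $|h_n|\le1/n$ on $M_n$. Each $h_n$ is bi-Lipschitz. Hence there are integers $t_1<t_2<\cdots$ such that $h_n$ is strictly admissible for $(t_n,t_n)$. For $t\ge t_1$ let $n(t)=\max\{n:t_n\le t\}$, which tends to infinity.

Finally we stretch. For $t<t_1$, let $f_t$ be the identity. For $t\ge t_1$, write $n=n(t)$ and let $f_t$ be obtained from $h_n$ by Theorem 2, with $K=L=t$, $\eps=1/t$, $\P=\P^*$, and
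\[
W=W_t=\{x:\operatorname{dist}(x,\M)<1/t\}.
\]
We take $E=M_n$ in the manifold case, as Lemma 1 allows, and $E=\emptyset$ otherwise.

The bound $p_t\ge e^{-1/t}q_n$ gives part 2a. It also puts $\P_t$ within $1/t$ of $\P_{h_n}$ in total variation, which gives part 1. Part 2b holds because $p_t=q_n$ outside $W_t$. Part 3 follows from
\[
\ell(f_t;\P^*)\ge\log c_t-\frac{3}{2n^2}-\frac2t .
\]
In the manifold case, $1\ge p_t/c_t\ge\exp(-\frac1{2n^2}-\frac1t)$ on $M_n$, which proves part 4.

For $D=1$, Moser's theorem gives bi-Lipschitz flows $h_n$ with $p_{h_n}=q_n$. Define $n(t)$ as above. Then $f_t=h_{n(t)}$ satisfies parts 1 and 2. \qed

\medskip\noindent
\textbf{Proof of Corollary 1:} We may assume that $\eps_t\le1/t$. Take $M_n=\M$ in the preceding proof, with $\P^*$ any point mass on $\M$, so that $|h_n|\le1/n$ on $\M$. Let $\tau:[0,\infty)\to[0,1]$ be smooth, with $0\le\tau'\le2$, $\tau=0$ on $[0,1]$, and $\tau=1$ on $[2,\infty)$. For $t\ge5t_1$ put $n=n(t/5)$, $\eta=\sqrt{\eps_t}$, and
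\[
S_t(z)=\big(\eta+(1-\eta)\tau(n|z|)\big)z .
\]
This radial flow is the identity outside $B_{2/n}$. Its radial derivative lies in $(0,5]$, and its other singular values lie in $(0,1]$. Hence $g_t=S_t\circ h_n$ is strictly admissible for $(\infty,t)$, and $|g_t|\le\eta$ on $\M$. Moreover, $p_{g_t}\le5e^2q_n$ everywhere, and $p_{g_t}=q_n$ outside $h_n^{-1}(B_{2/n})$, a set of $\P_{h_n}$-measure $\gamma(B_{2/n})\to0$. The flows $g_t$ therefore satisfy parts 1 and 2b. For $t<5t_1$, let $g_t$ be a small positive multiple of the identity, so that again it is strictly admissible and $|g_t|\le\sqrt{\eps_t}$ on $\M$.

Let $f_t$ be obtained from $g_t$ by Theorem 2, with $(K,L)=(\infty,t)$, $E=\M$, $W=W_t$ and $\eps=\eps_t/2$. Parts 1 and 2b are preserved, and $p_t\ge e^{-\eps_t}c_t$ on $\M$. This also gives part 2a. \qed

\subsection{Gaussian Collapse Theorem}\label{app:collapse}

\textbf{Proof of Theorem 3:} For $f\in\F_{K,L}$ and independent $X,X'\sim\P^*$,
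\begin{align}
\ell(f;\P^*)&=\log c_L-\tfrac12\mathbb E|f(X)|^2-\mathbb E\log\frac{L^D}{|\det J_f(X)|},\label{eq:split}\\
\mathbb E|f(X)|^2&=|\mathbb Ef(X)|^2+\tfrac12\mathbb E|f(X)-f(X')|^2\ge\sigma^2/K^2,\label{eq:var}
\end{align}
since $f^{-1}$ is $K$-Lipschitz. The last logarithm in \eqref{eq:split} is nonnegative, so \eqref{eq:value} follows. If $\P^*$ is singular, apply part 3 of Theorem 2 to $f(x)=(x-\bar x)/K'$ with $1/L<K'<K$. Letting $K'\to K$ and $\eps\to0$ gives equality in \eqref{eq:value}.

From now on assume only that equality holds in \eqref{eq:value}, and let $\P_n^*$ and $f_n$ be as in part 2. We show that the conclusion of part 2 holds and that $\P^*$ is singular. For fixed $f\in\F_{K,L}$, the function $\log p_f$ is continuous with at most quadratic growth, so $\ell(f;\P_n^*)\to\ell(f;\P^*)$. Hence $\liminf_n\ell(f_n;\P_n^*)\ge V_{K,L}(\P^*)$. The total variance of $\P_n^*$ tends to $\sigma^2$, so \eqref{eq:split} and \eqref{eq:var}, applied to $\P_n^*$, force
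\begin{equation}\label{eq:tight}
\int|f_n|^2\,\rd\P_n^*\to\frac{\sigma^2}{K^2},\qquad\int\log\frac{L^D}{|\det J_{f_n}|}\,\rd\P_n^*\to0 .
\end{equation}
In particular $f_n(0)$ is bounded. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $f_n\to f$ and $f_n^{-1}\to f^{-1}$ locally uniformly, for a homeomorphism $f$ whose inverse is $K$-Lipschitz. It is enough to work along such a subsequence.

We now identify $f$ on $\mathcal C$. Testing against compactly supported cutoffs, \eqref{eq:tight} gives $\int|f|^2\rd\P^*\le\sigma^2/K^2$. So \eqref{eq:var} is an equality for $f$. This means that $\mathbb Ef(X)=0$ and, by continuity, that $|f(x)-f(x')|=|x-x'|/K$ on $\supp\P^*$. An isometry between subsets of $\R^D$ extends to $\R^D$, so there is an orthogonal matrix $O$ with
\begin{equation}\label{eq:affine}
f(x)=O(x-\bar x)/K
\end{equation}
on $\supp\P^*$. The set where \eqref{eq:affine} holds is the fixed point set of the $1$-Lipschitz map $x\mapsto f^{-1}(O(x-\bar x)/K)$. In Euclidean space such a set is closed and convex, so \eqref{eq:affine} holds on $\mathcal C$.

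Write $q=\N(\cdot\,;\bar x,K^2I_D)$. On $\mathcal C$ we have $p_{f_n}\ge K^{-D}\phi\circ f_n\to q$, so $\int_{\mathcal C}(q-p_{f_n})_+\to0$ by dominated convergence. Also $\P_{f_n}\to(f^{-1})_\#\gamma$ weakly and $\mathcal C$ is closed, so $\limsup_n\P_{f_n}(\mathcal C)\le\gamma(f(\mathcal C))=\int_{\mathcal C}q$. Therefore
\[
\int_{\mathcal C}|p_{f_n}-q|=\int_{\mathcal C}(p_{f_n}-q)+2\int_{\mathcal C}(q-p_{f_n})_+\to0,
\]
which proves part 2.

Finally, suppose that $\P^*$ is not singular, and take $\P_n^*=\P^*$ with any maximizing sequence $(f_n)$. There are $c>0$ and a compact set $F\subset\supp\P^*$ with $\mu_D(F)>0$ and $\P^*\ge c\,\mu_D|_F$. The second limit in \eqref{eq:tight} gives
\[
\mu_D(f_n(F))=\int_F|\det J_{f_n}|\,\rd\mu_D\to L^D\mu_D(F).
\]
But $f_n(F)$ eventually lies in any given neighbourhood of the compact set $f(F)$. Hence $\limsup_n\mu_D(f_n(F))\le\mu_D(f(F))=K^{-D}\mu_D(F)$, which contradicts $KL>1$. \qed

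\subsection{Singular Erasure Theorem}\label{app:erasure}

\textbf{Proof of Theorem 4:} Every $f\in\F_{t,t}$ satisfies $\ell(f;\P_a)=-\mathbb H-\KL(\P_a\|\P_f)$ and $\ell(f;\P_s)\le\log c_t$. Thus
\begin{equation}\label{eq:mixed}
\ell(f;\P^*)\le(1-\theta)\log c_t-\theta\,\mathbb H-\theta\,\KL(\P_a\|\P_f).
\end{equation}
Both parts follow from \eqref{eq:mixed} once we show that $V_{t,t}(\P^*)\ge(1-\theta)\log c_t-\theta\,\mathbb H-o(1)$.

Fix $\eps>0$. The assumptions imply $\KL(\P_a\|\gamma)<\infty$. By the Donsker--Varadhan formula, this divergence is the supremum of $\int\psi\,\rd\P_a-\log\int e^\psi\rd\gamma$ over $\psi\in C_c^\infty(\R^D)$. So some density $\tilde q\propto e^\psi\phi$ has $\KL(\P_a\|\tilde q)<\eps$. With $\chi_n$ and $z_n$ as in App.~\ref{app:main}, the densities
\[
(1-\chi_n)\phi+\frac{z_n}{\int\chi_n\tilde q\,\rd\mu_D}\,\chi_n\tilde q
\]
converge pointwise to $\tilde q$, and for large $n$ their ratios to $\phi$ are uniformly bounded away from $0$ and $\infty$. By dominated convergence one of them, say $q$, has $\KL(\P_a\|q)<\eps$. It is smooth and positive, and $q-\phi\in C_c^\infty(\R^D)$.

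If $\theta=1$, Moser's theorem gives a bi-Lipschitz flow with density $q$, and the lower bound follows. If $\theta<1$, Lemmas 3 and 4 give a bi-Lipschitz flow $h$ with $p_h=q$ and $\int|h|^2\rd\P_s\le2\eps$. For all large $t$, $h$ is strictly admissible for $(t,t)$. Theorem 2 with $\P=\P_s$ then gives $g_t\in\F_{t,t}$ with $p_{g_t}\ge e^{-\eps}q$ and $\ell(g_t;\P_s)\ge\log c_t-3\eps$. Hence
\[
\ell(g_t;\P^*)\ge(1-\theta)\log c_t-\theta\,\mathbb H-3\eps .
\]
Since $\eps$ was arbitrary, the proof is complete. \qed

\end{document}
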